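\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}
\title{On the Optimal Exponent in the Concavity of R\'enyi Entropy Power along Heat Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For every R\'enyi order $\alpha\in(1,2]$ and every dimension $n$, we determine the largest exponent $\beta=\beta_*(\alpha,n)$ for which the entropy power $e^{\beta h_\alpha/n}$ is concave along all heat flows of probability densities on $\R^n$. It is the value of a variational problem in one radial variable. We give it in closed form when $n=1$ and when $\alpha=2$; in the latter case it equals $\frac n4(j_2/j_1-j_1/j_2)^2$, where $j_1<j_2$ are the first positive zeros of the Bessel function $J_{n/2-1}$. More generally, on a complete weighted Riemannian manifold with nonnegative $m$-dimensional Bakry--\'Emery curvature, $e^{\beta_*(\alpha,m)h_\alpha/m}$ is concave along every normalized positive solution of the heat equation with finite R\'enyi entropy. The exponent is strictly larger than the exponent $2(2-\alpha)$ of Wu and Yu, and no bounded-geometry assumption is needed. The proof uses a Bochner identity with gradient-dependent weights, which are constructed by a shooting argument.
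\end{abstract}

\section{Introduction}

Costa's theorem \cite{costa} states that the Shannon entropy power $e^{2h/n}$ is a concave function of time along the heat flow on $\R^n$. The exponent $2$ cannot be increased, since the entropy power of the heat kernel is linear in time. For R\'enyi entropy the heat kernel is no longer extremal, and one has to ask which exponent replaces $2$ and which densities replace the Gaussian. We answer these questions for the orders $1<\alpha\le2$.

\subsection{Geometric setting and entropy functionals}

Throughout, $M$ is a complete connected $n$-dimensional Riemannian manifold without boundary, $\phi\in C^2(M)$, $d\mu=e^{-\phi}d\mathrm{vol}$, and $L=\Delta-\nabla\phi\cdot\nabla$ is the Witten Laplacian. For a real number $m\ge n$, put
\[
Ric(L)=Ric+\nabla^2\phi,\qquad Ric_{m,n}(L)=Ric(L)-\frac{\nabla\phi\otimes\nabla\phi}{m-n}.
\]
The value $m=n$ is allowed only for constant $\phi$, and then the last term is omitted. Bochner's formula \cite{BE} reads
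\begin{equation}\label{eq:bochner}
\tfrac12L|\nabla U|^2-\langle\nabla U,\nabla LU\rangle=\Gamma_2(U):=|\nabla^2U|^2+Ric(L)(\nabla U,\nabla U).
\end{equation}
The R\'enyi entropy of a probability density $u$ is
\[
h_\alpha(u)=\frac1{1-\alpha}\log\int_Mu^\alpha d\mu .
\]
We call a positive solution $u$ of $\partial_tu=Lu$ on $M\times(0,\infty)$ \emph{admissible} if $\int u(t)d\mu=1$ and $\int u(t)^\alpha d\mu<\infty$ for all $t>0$. Fundamental solutions are admissible when $Ric_{m,n}(L)\ge0$, because they are bounded at each positive time. On $\R^n$, the heat flow of any probability measure is admissible.

\subsection{Heat-flow inequalities and related literature}

Short proofs of Costa's theorem were given by Dembo \cite{dembo} and Villani \cite{villani}, and Li and Li \cite{lili} extended it to manifolds. Savar\'e and Toscani \cite{ST} proved an analogue for R\'enyi entropy along a nonlinear diffusion that depends on the order. The present paper concerns the linear flow.

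On the real line, Wu, Yu, and Guo \cite{WYG} showed that $h_\alpha$ is concave for $0<\alpha\le3$ and that $e^{h_\alpha}$ is concave for $0<\alpha\le\frac32+\sqrt2$. Sun \cite{sun} proved the concavity of Tsallis entropy on $\R^n$ for $1\le\alpha\le3$ by means of the substitution $w=u^{\alpha/2}$, which we also use. The closest earlier work is that of Wu and Yu \cite[Theorems 6--8]{WY}. For $1\le\alpha\le2$ and $Ric_{m,n}(L)\ge0$, they proved that $e^{\beta h_\alpha/m}$ is concave whenever
\begin{equation}\label{eq:old}
0<\beta\le2(2-\alpha).
\end{equation}
On manifolds they assume bounded geometry in the case of the fundamental solution, and integrability conditions together with integration-by-parts formulas in the case of other solutions. The range \eqref{eq:old} is empty at $\alpha=2$.

\subsection{Contributions and the role of curvature}

We replace \eqref{eq:old} by $0<\beta\le\beta_*(\alpha,m)$ and show that this range is exact on $\R^n$ with $m=n$. The main point is a comparison principle: under $Ric_{m,n}(L)\ge0$, no density does worse than the radial densities in dimension $m$.

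The arguments of \cite{villani,sun,WY} combine integration by parts and Bochner's formula with constant coefficients, in the spirit of the systematic method of J\"ungel and Matthes \cite{JM}. We let the coefficients be functions of $|\nabla\log u|$, chosen so that every remainder vanishes on a compactly supported radial profile. The difficulty is to prove that the remainders are nonnegative; in particular, the weight in front of the curvature term must have the right sign. We obtain the profile and these signs together from a shooting argument of Wa\.zewski type \cite{waz}. At $\alpha=2$ the extremal is built from Bessel functions on a ball, a feature familiar from the sharp Nash inequality of Carlen and Loss \cite{CL}.

We make no claim for orders outside $[1,2]$, nor about optimality on manifolds when $m$ is not an integer.

\subsection{Notation}

We write
\[
\delta=\frac2\alpha-1,\qquad\eps=1-\delta,\qquad k=m-1,
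\]
so that $1<\alpha\le2$ corresponds to $0<\eps\le1$. For a positive function $w$, set
\[
\cZ=\int w^2d\mu,\qquad\cI=\int|\nabla w|^2d\mu,\qquad
\cQ=\int Lw\left(Lw+\delta\frac{|\nabla w|^2}{w}\right)d\mu .
\]
The \emph{radial model} of dimension $m\ge1$ is the half-line with $d\mu=r^kdr$ and $Lw=w''+kw'/r$. Let $\cW$ be the class of functions $w=e^{-U/2}$, where $U\in C^\infty(\R)$ is even and $U'$ equals a positive constant for large $r$. For $1\le\alpha\le2$, define in the radial model
\begin{equation}\label{eq:def}
\Lambda(\alpha,m)=\inf_{w\in\cW}\frac{\cQ\cZ}{\cI^2},\qquad
\beta_*(\alpha,m)=m\left(\frac\alpha2\Lambda(\alpha,m)-\alpha+1\right).
\end{equation}

\subsection{Main results}

\subsubsection{Dissipation identity and functional inequality}

\begin{thm}\label{thm:diss}
Let $1<\alpha\le2$ and $Ric_{m,n}(L)\ge0$. Let $u$ be an admissible solution and $w=u^{\alpha/2}$. Then $w$, $Lw$, and $|\nabla w|^2/w$ belong to $L^2(\mu)$ for every $t>0$, the function $t\mapsto h_\alpha(u(t))$ is twice differentiable, and for $\beta>0$,
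\begin{equation}\label{eq:diss}
\frac{d^2}{dt^2}e^{\beta h_\alpha/m}
=-\frac{8\beta e^{\beta h_\alpha/m}}{\alpha m\cZ^2}\left[\cQ\cZ-\Big(\eps+\frac{2\beta}{\alpha m}\Big)\cI^2\right].
\end{equation}
\end{thm}

\begin{thm}\label{thm:ineq}
Let $1<\alpha\le2$ and $Ric_{m,n}(L)\ge0$. Every positive $w\in C^2(M)$ with $w,\,Lw,\,|\nabla w|^2/w\in L^2(\mu)$ satisfies
\[
\cQ\cZ\ge\Lambda(\alpha,m)\,\cI^2 .
\]
\end{thm}

\subsubsection{Concavity of R\'enyi entropy power}

\begin{thm}\label{thm:main}
Let $1<\alpha\le2$, $Ric_{m,n}(L)\ge0$, and $0<\beta\le\beta_*(\alpha,m)$. Then every admissible solution satisfies
\[
\frac{d^2}{dt^2}e^{\frac\beta mh_\alpha(u(t))}\le0,\qquad t>0 .
\]
\end{thm}

\begin{thm}\label{thm:euclid}
Let $1<\alpha\le2$, $n\ge1$, and $\beta>0$. The function $t\mapsto e^{\frac\beta nh_\alpha(u(t))}$ is concave along the heat flow of every probability density on $\R^n$ if and only if $\beta\le\beta_*(\alpha,n)$.
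\end{thm}

\subsubsection{Values of the optimal exponent}

\begin{thm}\label{thm:values}
Let $m\ge1$, and let $j_1<j_2$ be the first two positive zeros of $J_{m/2-1}$.
\begin{enumerate}
\item At order two,
\[
\beta_*(2,m)=\frac m4\left(\frac{j_2}{j_1}-\frac{j_1}{j_2}\right)^2 .
\]
\item In dimension one, for $1\le\alpha\le2$,
\[
\beta_*(\alpha,1)=\frac{12-2\alpha+4\sqrt{2\alpha(3-\alpha)}}9 .
\]
\item The function $\beta_*(\cdot,m)$ is concave on $[1,2]$, $\beta_*(1,m)=2$, and
\[
2(2-\alpha)+(\alpha-1)\beta_*(2,m)\le\beta_*(\alpha,m)\le2 .
\]
\end{enumerate}
\end{thm}

Thus \eqref{eq:old} is strictly improved for every $\alpha\in(1,2]$ and every $m$. For example, $\beta_*(2,1)=\frac{16}9$, $\beta_*(2,2)\approx1.729$, and $\beta_*(2,3)=\frac{27}{16}$. The asymptotics of Bessel zeros \cite[\S10.21]{DLMF} give $\beta_*(2,m)\sim2^{2/3}(a_1-a_2)^2m^{-1/3}\approx4.86\,m^{-1/3}$ as $m\to\infty$, where $a_1,a_2$ are the first zeros of the Airy function. For general $\alpha\in(1,2]$ and $m$, formula \eqref{eq:Lambda} below expresses $\Lambda$ through the initial values of a solution of an ordinary differential equation.

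At order two, Theorem \ref{thm:ineq} is an interpolation inequality. Without the sign condition, the best constant in it would be $1$.

\begin{cor}\label{cor:interp}
Let $j_1<j_2$ be the first two positive zeros of $J_{n/2-1}$. Every nonnegative $w\in H^2(\R^n)$ satisfies
\[
\|\nabla w\|_2^2\le\frac{2j_1j_2}{j_1^2+j_2^2}\,\|w\|_2\|\Delta w\|_2,
\]
and the constant is optimal.
\end{cor}

\subsection{Organization of the proofs}

Section \ref{sec:diss} proves Theorem \ref{thm:diss}. Section \ref{sec:profile} constructs the radial profile, and Section \ref{sec:ineq} uses it to prove Theorem \ref{thm:ineq}. Only Proposition \ref{prop:profile} and the definitions preceding it are needed from Section \ref{sec:profile}. The concavity theorems are proved in Section \ref{sec:conc}, and the exponent is evaluated in Section \ref{sec:values}. The heat-kernel bounds we use are stated in the appendix.

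\section{Proof of the R\'enyi entropy dissipation theorem}\label{sec:diss}

\begin{IEEEproof}[Proof of Theorem \ref{thm:diss}]
Let $P_t$ be the heat semigroup and fix $t_0>0$. Minimality of the heat kernel gives $u(t_0+t)\ge P_tu(t_0)$. Both sides have mass one, so they are equal. By Lemma \ref{lem:kernel} and H\"older's inequality,
\[
\frac{|\nabla u|^4+|\partial_tu|^4+|\partial_t^2u|^4}{u^3}(t_0+t)\le C_t\,u(t_0+2t),
\]
with $C_t$ locally bounded for $t>0$. Multiply by $u(t_0+t)^{\alpha-1}$ and integrate. By H\"older's inequality and the contractivity of $P_t$ on $L^\alpha$, the result is at most $C_t\|u(t_0)\|_\alpha^\alpha$. Hence $w$, $\partial_tw$, $\partial_t^2w$, and $|\nabla w|^2/w$ are bounded in $L^2$, locally uniformly in time. The same is true of $Lw$, because
\[
\partial_tw=Lw+\delta|\nabla w|^2/w .
\]
It follows that $t\mapsto w(t)$ is $C^1$ with values in $L^2$. The map $t\mapsto Lw(t)$ is locally bounded in $L^2$ and pointwise continuous, so it is weakly continuous.

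Since $M$ is complete, $w$ lies in the domain of the self-adjoint operator $L$. Therefore $\cI=-\langle w,Lw\rangle$ and
\[
\cI(t)-\cI(t')=-\langle w(t)-w(t'),Lw(t)+Lw(t')\rangle .
\]
We obtain $\cZ'=-2\eps\cI$ and $\cI'=-2\cQ$ for every $t>0$. Consequently,
\[
h_\alpha'=\frac{4\cI}{\alpha\cZ},\qquad h_\alpha''=-\frac{8(\cQ\cZ-\eps\cI^2)}{\alpha\cZ^2},
\]
and \eqref{eq:diss} follows.
\end{IEEEproof}

\section{Auxiliary estimates: the radial profile}\label{sec:profile}

\subsection{The profile equations}

In this section a dot denotes the operator $p\,\frac d{dp}$. The unknowns are five functions $a,b,v,g,\omega$ of $p\ge0$, with $a>0$. We abbreviate
\begin{gather*}
N=p^2/a,\qquad\theta=Nb,\qquad s=1-\theta,\qquad y=sb,\qquad\Sigma=1-ky,\qquad z=\Sigma-v,\\
e=\tfrac12(\eps-g),\qquad E=e\Sigma-b+\omega,\qquad V=E-vz,\qquad\chi=\omega-bg,\\
c=sa=a-p^2b,\qquad f=sg+N\omega=g+N\chi,
\end{gather*}
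and consider the system
\begin{equation}\label{eq:ode}
\begin{aligned}
\dot a&=p^2z, &\dot b&=z-(2+s)b, &\dot v&=NV,\\
\dot g&=2N\chi, &\dot\omega&=(N\Sigma-3-ks^2)\omega+sg-e+\theta b .
\end{aligned}
\end{equation}
Later $p$, $a$, and $c$ will be $U'$, $U''$, and $U'/r$ for the extremal $w=e^{-U/2}$, and $1-g$ will be the weight in Bochner's formula. The initial values are
\begin{equation}\label{eq:init}
a=1,\quad v=v_0,\quad g=g_0,\quad b=\frac{1-v_0}{k+3},\quad\omega=\frac{3g_0-\eps}{2(k+3)}\qquad\text{at }p=0 .
\end{equation}
In particular, $z=3b=3y$ at $p=0$.

This singular problem has a unique local solution that is analytic in $p^2$, and it depends continuously on $(v_0,g_0,\eps)$. Indeed, for
\[
X=\Big(a,\ b-\frac{1-v}{k+3},\ v,\ g,\ \omega-\frac{3g-\eps}{2(k+3)}\Big)
\]
the system has the form $\dot X=-D_0X+p^2\mathcal G(p^2,X)$, with $\mathcal G$ analytic and $D_0=\mathrm{diag}(0,k+3,0,0,k+3)$. The equivalent equation $X(p)=X(0)+p^2\int_0^1t^{D_0+1}\mathcal G(t^2p^2,X(tp))dt$ is solved by contraction on a small complex disc.

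\begin{prop}\label{prop:profile}
Let $0<\eps\le1$ and $k\ge0$. There are $v_0\ge0$ and $g_0>0$ such that the solution of \eqref{eq:ode}--\eqref{eq:init} exists on $[0,\infty)$, the functions $b,v,\omega$ are bounded, and
\[
1+\frac{\eps p^2}{8m}\le a\le1+\frac{\eps p^2}4,\qquad1\le c\le a,\qquad f^2\le g\le1 .
\]
\end{prop}

The rest of the section proves this proposition. We assume $0<\eps<1$ until the last step.

\subsection{Differential identities needed for the proof}

Directly from \eqref{eq:ode},
\begin{equation}\label{eq:basic}
\begin{gathered}
\dot N=N(2-Nz),\qquad\dot s=-Ns(z-b),\qquad\dot c=p^2y=c\theta,\qquad\dot e=-N\chi,\\
\dot y=s^2z-(1+2s)y,\qquad(\theta b)^{\boldsymbol\cdot}=\theta(1+s)(z-2b).
\end{gathered}
\end{equation}
Put $Y=\dot y/N$ and $\eta=(z-3y)/N$. Both are analytic at $p=0$, and
\[
Y=s^2\eta-(1+3s)yb,\qquad\dot z=-N(V+kY).
\]
We often use $ks^2b=s(1-\Sigma)$. Differentiating $E$ and then substituting $\omega=E-e\Sigma+b$ gives
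\begin{equation}\label{eq:E}
\dot E=-(3+ks^2)E+C_1,\qquad C_1=v-\delta\Sigma-\delta s(1-\Sigma)+ks^2ve .
\end{equation}
With $K=N(v-z)-3-ks^2$, it follows that
\begin{equation}\label{eq:V}
\dot V=KV+C_2,\qquad C_2=3v^2-2v-\delta+(\delta+2v)\theta(1-\Sigma)+ks^2ve .
\end{equation}
Differentiating the equation for $y$ gives
\begin{equation}\label{eq:Y}
\dot Y=(Nz-3-2s)Y-s^2(V+kY)-2(sz-y)^2 .
\end{equation}
Combine \eqref{eq:V} and \eqref{eq:Y}, using $NY=s^2z-(1+2s)y$ and $zy+y^2+sY=\theta yz+s^2\eta$. For every constant $\ell$ we obtain
\begin{equation}\label{eq:D}
\begin{gathered}
(v+\ell y)^{\boldsymbol\cdot}=N(V+\ell Y),\qquad(V+\ell Y)^{\boldsymbol\cdot}=K(V+\ell Y)+D_\ell,\\
D_\ell=C_2-\ell s^2E+\ell\big[(1+2s)vy-2\theta yz-2s^2\eta\big].
\end{gathered}
\end{equation}
We need two special cases. First,
\begin{equation}\label{eq:Dk}
D_k=v(\eps-3z)-\delta z+ky(\eps s-2\theta z)-ks^2(\omega+ez+2\eta).
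\end{equation}
Second, at a point where $v=\xi\Sigma$,
\begin{equation}\label{eq:Dxi}
D_{\xi k}=(3\xi^2-2\xi-\delta)\Sigma+ks^2\big[\xi(b-\omega)-\delta b-2\xi\eta\big].
\end{equation}

Next, for any function $\lambda$ of $p$,
\begin{equation}\label{eq:W}
\begin{gathered}
(\omega-\lambda b)^{\boldsymbol\cdot}=(N\Sigma-3-ks^2)(\omega-\lambda b)+W_\lambda-b\dot\lambda,\\
W_\lambda=\lambda v+(1-\lambda)\theta b+s(g-\lambda)-e .
\end{gathered}
\end{equation}
The choice $\lambda=g$ gives
\begin{equation}\label{eq:chi}
\dot\chi=(N\Sigma-3-ks^2-2\theta)\chi+gv+(1-g)\theta b-e .
\end{equation}
Finally, let $\lambda$ be constant. Where $\omega=\lambda b$, we have $\dot g=2\theta(\lambda-g)$ and $V=e\Sigma-vz-(1-\lambda)b$, so that
\[
\dot W_\lambda/N=\lambda V+(1-\lambda)(1+s)b(z-2b)-(g-\lambda)\big(sz+(1+s)b\big).
\]
If also $W_\lambda=0$, we may substitute $s(g-\lambda)=e-\lambda v-(1-\lambda)\theta b$ in the coefficient of $z$. This yields
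\begin{equation}\label{eq:Wdot}
\dot W_\lambda/N=e(\lambda\Sigma-z)+b\big[\lambda^2+s\lambda-(1+s)g\big]+2(1-\lambda)b\big(z-(1+s)b\big).
\end{equation}

\subsection{The shooting region and a priori estimates}

Define
\[
\zeta=\frac{\eps\delta}4,\qquad\kappa=\frac{5\eps\delta}{4(1+\eps)},\qquad
\varrho=\frac{\eps+\zeta}{1+\zeta},\qquad\bar z=\frac{\varrho-\zeta}2=\frac{\eps-\zeta^2}{2(1+\zeta)} .
\]
These constants satisfy $1-\varrho=\delta/(1+\zeta)$ and
\begin{equation}\label{eq:const}
\zeta\le\kappa<\delta,\qquad\kappa\le\eps+\zeta,\qquad(\delta-\kappa)\varrho\le\kappa,\qquad
\tfrac38(\eps+\zeta)\le\bar z\le\tfrac\eps2 .
\end{equation}
The third relation follows from $\varrho/(1+\varrho)=(\eps+\zeta)/(1+\eps+2\zeta)$. The lower bound on $\bar z$ is equivalent to $\frac34(1-\eps^2)+\frac7{16}\eps\delta^2\le1$. The others are immediate.

The shooting region is defined by the following inequalities, in four groups. \emph{Conditions (V5) and (G3) are imposed only when $\eps\le\frac12$.}
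\[
\begin{array}{llll}
\mathcal V^+: &\text{(V1)}\ \ v\le1-\eps/4, &\text{(V2)}\ \ z\ge-\zeta\Sigma; &\\[2pt]
\mathcal V^-: &\text{(V3)}\ \ z\le\varrho\Sigma, &\text{(V4)}\ \ z\le\bar z, &\text{(V5)}\ \ E\ge0;\\[2pt]
\mathcal G^+: &\text{(G1)}\ \ g\le\eps, &\text{(G2)}\ \ \omega\le\sqrt g\,b, &\text{(G3)}\ \ \omega\le(\eps+\kappa)b;\\[2pt]
\mathcal G^-: &\text{(G4)}\ \ g\ge\eps/6, &\text{(G5)}\ \ \omega\ge-\zeta b. &
\end{array}
\]

\begin{lem}\label{lem:apriori}
Suppose that these conditions hold on $[0,p_1]$, where $p_1\ge0$, and put $\gamma=\eps+(1+\zeta)\kappa$. Then on $[0,p_1]$,
\begin{gather}
0<s\le1,\qquad0<\Sigma\le1,\qquad v>0,\qquad0<b\le\bar z/2,\qquad3y\le\min\{\bar z,\varrho\Sigma\},\label{eq:ap1}\\
\omega\le(\eps+\kappa)b,\qquad ks^2(\omega-\eps b)<\gamma\Sigma,\label{eq:ap2}
\end{gather}
and the inequalities of Proposition \ref{prop:profile} hold.
\end{lem}

\begin{IEEEproof}
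The equation for $s$ is linear, so $s>0$. We have $b(0)>0$, and $\dot b=1-v>0$ at any zero of $b$. Thus $b>0$, $s\le1$, and $\Sigma\le1$. Conditions (V2) and (V3) force $\Sigma\ge0$. Since $3s^2\le1+2s$,
\[
\dot y\le(1+2s)(\bar z/3-y),\qquad\dot y\le(1+2s)\big(\varrho/3-(1+k\varrho/3)y\big).
\]
As $3y=z$ at $p=0$, this proves the bound on $y$. Hence $\Sigma>0$ and $v\ge(1-\varrho)\Sigma>0$. The bound on $b$ follows from $\dot b\le\bar z-2b$.

Next, $\dot c\ge0$ gives $a\ge c\ge1$, and (V4) gives the upper bound on $a$. The lower bound follows from $(a+kc)^{\boldsymbol\cdot}=p^2(1-v)\ge\eps p^2/4$ and $c\le a$. By (G2), (G4), and (G5), $-\sqrt g\le-\zeta\le f\le sg+\theta\sqrt g\le\sqrt g$.

The first inequality in \eqref{eq:ap2} is (G3) when $\eps\le\frac12$. When $\eps>\frac12$ it follows from (G1) and (G2), because $\sqrt\eps\le\eps+\kappa$ is equivalent to $5\sqrt\eps+\eps\ge4$.

For the second inequality, put $\tilde\omega=\omega-\eps b$ and $J=ks^2\tilde\omega-\gamma\Sigma$. Here $W_\eps=\eps v+\delta\theta b-(1+2s)e$. At $p=0$ we have $(k+3)\tilde\omega=W_\eps\le\eps\Sigma$, so $J(0)<0$. At a zero of $J$, \eqref{eq:basic} and \eqref{eq:W} give
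\[
\dot J=\gamma\Sigma N(v-z+2b)-3\gamma\Sigma+ks^2\big[(\eps-\gamma)v+\delta\theta b-(1+2s)e-\gamma(2+1/s)b\big].
\]
At such a point $\gamma\Sigma N=ks^2N\tilde\omega\le ks^2\kappa$. Also $v-z\le(1+\zeta)v$ by (V2). Therefore
\[
\dot J\le-3\gamma\Sigma+ks^2\big[\delta\theta b-e-\gamma b/s\big].
\]
If $\eps>\frac12$, the bracket is negative because $s\theta\le\frac14<\gamma$. If $\eps\le\frac12$, it is nonpositive because (V5) gives $e\ge b-\omega\ge(\delta-\kappa)b$. Thus $\dot J<0$, and $J$ has no first zero.
\end{IEEEproof}

\subsection{Exit from the shooting region}

\begin{lem}\label{lem:exit}
Suppose that all the conditions hold on $[0,p_*]$, where $p_*\ge0$, and that one of them is an equality at $p_*$. Then some condition is violated at points arbitrarily close to $p_*$ on the right.
\end{lem}

\begin{IEEEproof}
Write the condition as $\psi\ge0$, with $\psi(p_*)=0$. It will have one of two forms, in which $K'$ denotes an analytic coefficient with $K'(0)=-(k+3)$.

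\emph{Form (a):} $\dot\psi=N\psi_1$ and $\dot\psi_1=K'\psi_1+D$. If $p_*>0$, then $\psi_1(p_*)\le0$, and it suffices to show that $D(p_*)<0$ when $\psi_1(p_*)=0$. If $p_*=0$, it suffices to show that $\psi_1(0)=D(0)/(k+3)$ is negative.

\emph{Form (b):} $\dot\psi=K'\psi+W$ and $\dot W=N\Theta$. Then $W(p_*)\le0$, with equality if $p_*=0$. It suffices to show that $\Theta(p_*)<0$ when $W(p_*)=0$. Indeed, in that case $\ddot\psi=N\Theta$ at $p_*>0$, whereas $\psi=\Theta(0)p^2/(2k+10)+O(p^4)$ if $p_*=0$.

We now treat the conditions in turn. All quantities are evaluated at $p_*$.

\emph{(G1) and (G4).} These have form (a) by \eqref{eq:chi}. The source $gv+(1-g)\theta b-e$ is positive at $g=\eps$. At $g=\eps/6$ it is less than $\frac\eps6+\frac\eps4-\frac{5\eps}{12}=0$.

\emph{(V1).} This has form (a) by \eqref{eq:V}, and $C_2\ge3v^2-2v-\delta=3\eps^2/16>0$.

\emph{(V2).} Here $z<0$, so $p_*>0$ and $\eta<0$. Use \eqref{eq:D} and \eqref{eq:Dxi} with $\xi=1+\zeta$. With $\tilde\omega=\omega-\eps b$,
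\[
D_{\xi k}\ge(\eps+4\zeta+3\zeta^2)\Sigma+ks^2\big[\zeta\delta b-(1+\zeta)\tilde\omega\big].
\]
We must show that this is positive, which is clear if $\tilde\omega\le0$. Otherwise \eqref{eq:ap2} bounds the last term from below by $-\nu\gamma\Sigma$, where
\[
\nu=1+\zeta-\frac{\zeta\delta}\kappa=\frac{16+5\eps-\eps^2}{20}\in(0,1].
\]
Moreover,
\[
(1+\zeta)\kappa\nu\le\eps\delta\,\frac{(1+\eps/4)(1+5\eps/16)}{1+\eps}\le4\zeta .
\]
Hence $\nu\gamma\le\eps+4\zeta$ and $D_{\xi k}>0$.

\emph{(V3) with $p_*>0$.} Use \eqref{eq:Dxi} with $\xi=1-\varrho\le\delta$. Then $3\xi^2-2\xi-\delta\le3\xi^2-3\xi<0$. Condition (G5) gives $\xi(b-\omega)\le\delta b$, and \eqref{eq:ap1} gives $\eta\ge0$. Thus $D_{\xi k}<0$.

\emph{(V4) with $p_*>0$.} Here $\psi_1=V+kY$, and again $\eta\ge0$. We show that $D_k\ge0$ implies $\psi_1<0$. Since $3z>\eps$, \eqref{eq:Dk} and $D_k\ge0$ force $k>0$ and
\begin{equation}\label{eq:V4}
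\omega+ez+2\eta<b(\eps-2\theta z/s).
\end{equation}
By (G5) and $\eps+\zeta\le8z/3$, this gives
\begin{equation}\label{eq:V4b}
ez+2\eta<bz\,(8/3-2\theta/s).
\end{equation}
Since $3s+2/s\ge2\sqrt6>14/3$, we deduce $e<b(14/3-2/s)\le3y\le z$. Together with \eqref{eq:V4}, this shows that
\[
V=(\omega+ez-b)+v(e-z)<0 .
\]
From \eqref{eq:V4b} we also get $z-3y<\theta z(4/3-\theta)$, that is, $z(1-\frac43\theta+\theta^2)<3sb$. But
\[
(1+2s)(1-\tfrac43\theta+\theta^2)-3s^2=\tfrac83\theta^2-2\theta^3\ge0 .
\]
Hence $sz<(1+2s)b$, which means $Y<0$. So $\psi_1<0$.

\emph{(V3) or (V4) with $p_*=0$.} Here $\psi_1=V+\ell Y$ with $0\le\ell\le k$. At the origin, \eqref{eq:V} and \eqref{eq:Y} give
\[
(k+3)V=C_2=3v^2-2v-\delta+kve,\qquad(k+5)Y=-V-8b^2 .
\]
It is therefore enough to prove $C_2<0$. By \eqref{eq:init} and (G5), $\eps-3e=(k+3)\omega\ge-\zeta$, so $e\le(\eps+\zeta)/3$. Also $kz/3=1-\Sigma$.

In case (V3), with $\xi=1-\varrho$, we have $kv/3=(\xi-v)/\varrho$. Thus $kve\le(1+\zeta)(\xi-v)\le\delta-v$ and $C_2\le3v^2-3v<0$. In case (V4), we have $k/3=(1-v)/\bar z-1$. Thus $kve\le\frac83v(1-v)-\eps v$ and $C_2\le(1-v)(\eps-1-v/3)<0$.

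\emph{(V5).} This has form (b) by \eqref{eq:E}. Suppose that $E=C_1=0$. Then $\dot v=-Nvz$, $\dot e=-N((1-g)b-e\Sigma)$, and $\theta\dot\Sigma=-N(1-\Sigma)(sz-(1+2s)b)$. Hence
\[
\dot C_1/N=-vz+\delta(1-\Sigma)\big(2sz-(1+3s)b\big)+ks^2ve\,(v-2z+2b)-s(1-\Sigma)v(\delta+2e).
\]
Substituting $ks^2ve=\delta s(1-\Sigma)-(\eps v-\delta z)$ gives
\[
\dot C_1/N=-(\eps v^2-\eps vz+2\delta z^2)+2b(z-\eps\Sigma)-(1-\Sigma)\big[\delta(1+s)b+2sve\big].
\]
Since $\eps\le\frac12$, the first term is at most $-\eps(v^2-vz+z^2)\le-\eps\Sigma^2/4$. Moreover $z-\eps\Sigma\le\zeta\Sigma$ and
\[
\tfrac7{12}\delta b\le(\delta-\kappa)b\le b-\omega=e\Sigma\le\eps\Sigma/2 .
\]
The second term is therefore at most $\frac37\eps^2\Sigma^2$, which is less than $\eps\Sigma^2/4$. Thus $\dot C_1/N<0$.

\emph{(G2).} By the case (G1), we may assume $e>0$. Put $\lambda=\sqrt g$. Then $\dot\lambda=\theta(1-\lambda)+N(\omega-\lambda b)/\lambda$. By \eqref{eq:W}, the condition has form (b) with $W=-\widehat W$, where
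\[
\widehat W=\lambda\big(v-s(1-\lambda)\big)-e .
\]
At a point where $\omega=\lambda b$ and $\widehat W=0$, differentiation gives
\begin{align*}
\widehat W^{\boldsymbol\cdot}/N&=\big(v-s(1-\lambda)\big)\big(b(1-\lambda)-\lambda z\big)+\lambda e\Sigma\\
&=e\big[\lambda\Sigma-z+b(1-\lambda)/\lambda\big].
\end{align*}
It remains to show $z\le\lambda\Sigma$. If $\lambda\ge\varrho$, this follows from (V3). If $\lambda<\varrho$, note that
\[
\frac{2e}{1-\lambda}=1+\lambda-\frac\delta{1-\lambda}.
\]
The right side is concave in $\lambda$, equals $\eps\ge2\bar z$ at $0$, and equals $2\bar z$ at $\varrho$. Hence $\lambda\Sigma-z=\lambda v-(1-\lambda)z\ge e-(1-\lambda)\bar z\ge0$.

\emph{(G3).} This has form (b). We need \eqref{eq:Wdot} to be positive for $\lambda=\eps+\kappa$. We have $\varrho\le\lambda<1$ and $|z|\le\varrho\Sigma$, and (V5) gives $e\ge e\Sigma\ge(1-\lambda)b$. Inserting $g=\eps-2e$, we find
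\begin{align*}
\frac{\dot W_\lambda}{Nb}&\ge(1-\lambda)\Big(\lambda-\frac z\Sigma\Big)+\lambda^2-\eps+s\kappa+2(1-\lambda)z\\
&=(1+s)\kappa+(\delta-\kappa)(2\Sigma-1)\frac z\Sigma\ \ge\ (1+s)\kappa-(\delta-\kappa)\varrho>0 .
\end{align*}

\emph{(G5).} This has form (b). For $\lambda=-\zeta$, \eqref{eq:Wdot} gives
\[
\frac{\dot W_\lambda}{Nb}<-\frac{e(\zeta\Sigma+z)}b+\zeta^2-g+2(1+\zeta)(z-b).
\]
Recall that $\zeta\Sigma+z\ge0$, $g>\zeta^2$, and $2(1+\zeta)z\le\eps-\zeta^2$. If $z\le b$, the right side is at most $\zeta^2-g<0$. If $b<z\le2b$, it is at most $-e+\zeta^2-g+(1+\zeta)z\le(\zeta^2-g)/2<0$. If $z>2b$, it is at most $-2e+\zeta^2-g+2(1+\zeta)z\le0$.
\end{IEEEproof}

\subsection{Proof of the existence of the profile}

\begin{IEEEproof}[Proof of Proposition \ref{prop:profile}]
Let $(v_0,g_0)$ range over the rectangle $\mathcal R=[0,1-\frac\eps4]\times[\frac\eps6,\eps]$. By Lemma \ref{lem:apriori}, a solution cannot blow up while it satisfies the conditions. It suffices to find one that satisfies them for all $p$.

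Suppose there is none. For each parameter let $p_*\ge0$ be the first point at which some condition does not hold strictly. Continuous dependence shows that $p_*$ is lower semicontinuous on $\mathcal R$, and Lemma \ref{lem:exit} shows that it is upper semicontinuous. Call a condition \emph{active} if it does not hold strictly at $p_*$. Denote also by $\mathcal V^\pm$ and $\mathcal G^\pm$ the sets of parameters for which a condition of the corresponding group is active. These four sets are closed and cover $\mathcal R$. The sides $v_0=0$, $v_0=1-\frac\eps4$, $g_0=\frac\eps6$, and $g_0=\eps$ lie in $\mathcal V^-$, $\mathcal V^+$, $\mathcal G^-$, and $\mathcal G^+$, respectively.

We claim that $\mathcal G^+\cap\mathcal G^-=\emptyset$. If (G1) is active, then $\omega\ge\eps b$ at $p_*$. This follows from $\dot g\ge0$ when $p_*>0$, and from \eqref{eq:init} when $p_*=0$. In the same way, $\omega\le\eps b/6$ if (G4) is active. Consequently $\omega>\eps b/6$ on $\mathcal G^+$, and $\omega\le\eps b/6$ on $\mathcal G^-$.

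We claim next that $\mathcal V^+\cap\mathcal V^-=\emptyset$. By \eqref{eq:E}, $C_1\le0$ at $p_*$ whenever (V5) is active. If (V1) is active, then $v>\delta\ge(1-\varrho)\Sigma$, $z\le\eps/4<\bar z$, and $C_1\ge v-\delta>0$. So none of (V3)--(V5) is active.

If (V2) is active, then $p_*>0$ and $z<0$, so (V3) and (V4) are not active. Suppose that (V5) is. Then $V=\zeta\Sigma v$, and $V+(1+\zeta)kY\ge0$ because $z+\zeta\Sigma$ has a first zero at $p_*$. On the other hand,
\[
(1+\zeta)kY\le(1+\zeta)\frac{ks^2z}N=-\zeta v\,\frac{s(1-\Sigma)}\theta .
\]
Hence $\Sigma\ge s(1-\Sigma)$. Since $ve=(1+\zeta)(b-\omega)\ge(\delta-\kappa)b$, we get
\[
C_1\ge(\eps+\zeta)\Sigma-\kappa s(1-\Sigma)>0,
\]
where we used $\kappa<\frac54\eps\delta\le\eps+\zeta$. This contradiction proves the claim.

By the Poincar\'e--Miranda theorem \cite{miranda}, the functions
\[
\mathrm{dist}(\cdot,\mathcal V^-)-\mathrm{dist}(\cdot,\mathcal V^+),\qquad
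\mathrm{dist}(\cdot,\mathcal G^-)-\mathrm{dist}(\cdot,\mathcal G^+)
\]
have a common zero in $\mathcal R$. By the two claims, this point lies in none of the four sets, which is impossible. The proposition is proved for $\eps<1$.

Finally, let $\eps\uparrow1$ along a sequence for which $(v_0,g_0)$ converges. The bounds of Lemma \ref{lem:apriori} are uniform, so continuous dependence gives the required solution for $\eps=1$.
\end{IEEEproof}

\section{Proof of the functional inequality}\label{sec:ineq}

\subsection{The multipliers}

Fix a solution given by Proposition \ref{prop:profile}, and define
\[
F=p^2(g-2\omega)-2(1+kg)c,\qquad\sigma=m(1+kg_0),\qquad4\tau=2+2v_0+k(\eps+g_0).
\]
Both $\sigma$ and $\tau$ are positive.

\begin{lem}\label{lem:mult}
With $\varpi=1+(k-1)g$, we have
\begin{align}
F-gp^2&=-2fa-2\varpi c,\label{eq:m1}\\
F+\dot F-\eps p^2&=-2a-2kfc,\label{eq:m2}\\
\tfrac\eps4p^4-2\tau p^2+\sigma-p^2F&=a^2+2kfac+k\varpi c^2.\label{eq:m3}
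\end{align}
In particular, $|F|+|\dot F|\le C(1+p^2)$.
\end{lem}

\begin{IEEEproof}
Identity \eqref{eq:m1} follows from $fa=gc+p^2\omega$. Since $N\Sigma-ks^2=N-ks$ and $Nc=p^2s$, the system \eqref{eq:ode} gives
\[
\dot F=2p^2(e+\omega-b-ks\chi).
\]
Adding $F+2a+2kfc=p^2(g-2\omega+2b+2ks\chi)$ proves \eqref{eq:m2}.

By \eqref{eq:m1}, identity \eqref{eq:m3} says that
\[
\Pi:=p^2F+a^2+kc(gp^2-F)-k\varpi c^2-\tfrac\eps4p^4
\]
equals $\sigma-2\tau p^2$. Differentiate, using \eqref{eq:m1}, \eqref{eq:m2}, $(gp^2)^{\boldsymbol\cdot}=2fp^2$, and $fb+s\chi=\omega$:
\[
\dot\Pi/p^2=F-2a(1-z)+2kc(fb-e-\omega+b+s\chi)=F-2av-2kce .
\]
The last expression is constant, because applying the dot to it gives $2p^2(e\Sigma+\omega-b-vz-V)=0$. Its value at $p=0$ is $-4\tau$, and $\Pi(0)=\sigma$.
\end{IEEEproof}

\subsection{A weighted Bochner identity}

Let $w=e^{-U/2}$ be as in Theorem \ref{thm:ineq}. Put $p=|\nabla U|$, and let $\mathbf n$ be a unit vector with $\nabla U=p\,\mathbf n$. Define
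\begin{gather*}
A=\nabla^2U(\mathbf n,\mathbf n),\qquad B=LU-A,\qquad T=|\nabla^2U\,\mathbf n|^2-A^2,\\
R=\Gamma_2(U)-A^2-2T-B^2/k .
\end{gather*}
If $k=0$, then $B=T=R=0$, and terms containing $1/k$ are omitted. Clearly $T\ge0$. The quantity $B$ is the trace of $\nabla^2U$ over $\mathbf n^\perp$ minus $\langle\nabla\phi,\nabla U\rangle$. The Cauchy--Schwarz inequality, with weights $n-1$ and $m-n$, therefore gives
\[
R\ge Ric_{m,n}(L)(\nabla U,\nabla U)\ge0 .
\]

Write $\cD X=\operatorname{div}X-\langle\nabla\phi+\nabla U,X\rangle$ for the divergence with respect to $w^2d\mu$, and put $X_0=LU\,\nabla U-\nabla^2U\,\nabla U$. If $G$ is a smooth function of $p^2$, then
\begin{align}
\cD(G\nabla U)&=(G+\dot G)A+GB-p^2G,\label{eq:div1}\\
\cD(GX_0)&=G\big((LU)^2-\Gamma_2(U)-p^2B\big)+\dot G(AB-T).\label{eq:div2}
\end{align}
The second identity follows from \eqref{eq:bochner} and $\langle\nabla p,X_0\rangle=p(AB-T)$. Its right side involves only two derivatives of $U$, so by approximation it holds in the sense of distributions for $U\in C^2$. Note that
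\[
(LU)^2-\Gamma_2(U)=2(AB-T)+(1-1/k)B^2-R .
\]

From now on the profile functions are evaluated at $p=|\nabla U|$.

\begin{prop}\label{prop:sos}
Let $X=(F+\frac\delta2p^2)\nabla U-(1-g)X_0$. Then
\begin{equation}\label{eq:sos}
\begin{aligned}
&\frac{4Lw}{w^2}\Big(Lw+\delta\frac{|\nabla w|^2}w\Big)-2\tau p^2+\sigma+\cD X\\
&\quad=\big(A-a+f(B-kc)\big)^2+\Big(g-f^2+\frac{1-g}k\Big)(B-kc)^2+2(1-f)T+(1-g)R .
\end{aligned}
\end{equation}
Every term on the right is nonnegative.
\end{prop}

\begin{IEEEproof}
The first term on the left equals $(LU-\frac12p^2)(LU-\frac{1+\delta}2p^2)$. Adding $\frac\delta2\cD(p^2\nabla U)$ turns it into
\[
(A+B)^2-p^2B-\eps p^2A+\tfrac\eps4p^4 .
\]
For $G=1-g$ we have $2G+\dot G=2(1-f)$. By \eqref{eq:div1} and \eqref{eq:div2}, the left side of \eqref{eq:sos} is therefore
\begin{align*}
&A^2+2fAB+\Big(g+\frac{1-g}k\Big)B^2+(F+\dot F-\eps p^2)A+(F-gp^2)B\\
&\quad+\tfrac\eps4p^4-2\tau p^2+\sigma-p^2F+2(1-f)T+(1-g)R .
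\end{align*}
Lemma \ref{lem:mult} completes the squares. The signs follow from $f^2\le g\le1$.
\end{IEEEproof}

\subsection{Integration and identification of the constant}

\begin{IEEEproof}[Proof of Theorem \ref{thm:ineq}]
By assumption, $1+p^4+(LU)^2$ is integrable with respect to $w^2d\mu$. Let $\xi_i\uparrow1$ be compactly supported cutoff functions with $|\nabla\xi_i|\le1/i$. Test \eqref{eq:div2}, with $G=1$, against $\xi_i^2$. Since $|B|\le|LU|+|\nabla^2U|$ and $|\nabla^2U|^2\le\Gamma_2(U)$, Young's inequality gives
\[
\int\xi_i^2\,\Gamma_2(U)w^2d\mu\le C\int\big(1+p^4+(LU)^2\big)w^2d\mu .
\]
Thus $\Gamma_2(U)$ is integrable with respect to $w^2d\mu$, and so are $|X|$ and $\cD X$. The same cutoffs show that $\int\cD X\,w^2d\mu=0$. Integrating \eqref{eq:sos}, we obtain
\begin{equation}\label{eq:lin}
4\cQ-8\tau\cI+\sigma\cZ\ge0 .
\end{equation}
Rescaling the metric by a constant preserves the curvature assumption. Hence $4t^2\cQ-8t\tau\cI+\sigma\cZ\ge0$ for every $t>0$, and optimizing in $t$ gives
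\begin{equation}\label{eq:quad}
\cQ\cZ\ge\frac{4\tau^2}\sigma\,\cI^2 .
\end{equation}
The same computation applies to $w\in\cW$ in the radial model, with $A=U''$, $B=kU'/r$, and $T=R=0$. There is no boundary term at the origin, since $U'(0)=0$. Thus $\Lambda\ge4\tau^2/\sigma$, and it remains to prove the reverse inequality.

Put $r=p/c(p)$. By \eqref{eq:basic}, $dr/dp=1/a$. Hence $r$ increases from $0$ to a finite limit $r_*$. Define $U_*(r)=\int_0^rp\,dr$ and $w_*=e^{-U_*/2}$ on $[0,r_*)$. The function $U_*$ is smooth and even, and
\[
U_*'=p,\qquad U_*''=a,\qquad U_*'/r=c .
\]
So the right side of \eqref{eq:sos} vanishes identically for $w_*$. The upper bound on $a$ gives
\begin{equation}\label{eq:decay}
U_*=\int_0^p\frac{p\,dp}a\ge2\log\Big(1+\frac{\eps p^2}4\Big),\qquad\text{so}\qquad w_*^2\le C(1+p)^{-4}.
\end{equation}

For large $q$, let $\vartheta_q$ be a smooth function with $0\le\vartheta_q'\le1$ that equals $p$ on $[0,q]$ and is constant on $[q+1,\infty)$. Define $w_q=e^{-U_q/2}\in\cW$ by $U_q(0)=0$ and $U_q'=\vartheta_q(p(r))$, with $U_q'$ continued as a constant for $r\ge r_*$. Then $w_q=w_*$ up to the point $r_q$ where $p=q$. Beyond that point,
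\[
q\le U_q'\le q+1,\qquad0\le U_q''\le Cq^2,\qquad w_q^2\le Cq^{-4}e^{-q(r-r_q)} .
\]
The contribution of $[r_q,\infty)$ to each of $\cZ$, $\cI$, $\cQ$, and to the integral of the right side of \eqref{eq:sos}, is therefore $O(1/q)$. Consequently the three functionals of $w_q$ converge to the corresponding integrals $\cZ_*$, $\cI_*>0$, $\cQ_*$ of $w_*$, and
\[
4\cQ_*=8\tau\cI_*-\sigma\cZ_*\le\frac{16\tau^2\cI_*^2}{\sigma\cZ_*}.
\]
We conclude that
\begin{equation}\label{eq:Lambda}
\Lambda(\alpha,m)=\frac{4\tau^2}\sigma=\frac{\big(2+2v_0+k(\eps+g_0)\big)^2}{4m(1+kg_0)} .
\end{equation}
Together with \eqref{eq:quad}, this proves the theorem.
\end{IEEEproof}

\section{Proofs of the R\'enyi entropy-power concavity theorems}\label{sec:conc}

\subsection{Proof for weighted manifolds}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
By \eqref{eq:def}, the condition $\beta\le\beta_*(\alpha,m)$ is equivalent to $\eps+2\beta/(\alpha m)\le\Lambda(\alpha,m)$. Theorem \ref{thm:diss} shows that Theorem \ref{thm:ineq} applies to $w=u(t)^{\alpha/2}$. Hence the bracket in \eqref{eq:diss} is nonnegative.
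\end{IEEEproof}

\subsection{Proof of optimality in Euclidean space}

\begin{IEEEproof}[Proof of Theorem \ref{thm:euclid}]
Sufficiency is Theorem \ref{thm:main} with $m=n$. Let $\beta>\beta_*(\alpha,n)$. Choose $w=e^{-U/2}\in\cW$ for which the bracket in \eqref{eq:diss} is negative, and let $u_0$ be the probability density proportional to $e^{-U(|x|)/\alpha}$.

All derivatives of $\log u_0$ of positive order are bounded. Hence each derivative of $u_0$ is bounded by a constant multiple of $u_0$. The same bounds pass to $u(t)=P_tu_0$ by convolution. Since $\log u_0$ is Lipschitz, we also have $u(t)\le Cu_0$ for $t\le1$. By dominated convergence, $\cZ$, $\cI$, and $\cQ$ are continuous at $t=0$ along this flow. The bracket thus stays negative for small $t>0$, and the entropy power is strictly convex there.
\end{IEEEproof}

\section{Proofs of the formulas for the optimal exponent}\label{sec:values}

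\subsection{Proof at order two}

\begin{IEEEproof}[Proof of Theorem \ref{thm:values}, part 1]
Here $\delta=0$ and $\beta_*=m(\Lambda-1)$. We work in the radial model and must show that
\begin{equation}\label{eq:L2}
\Lambda(2,m)=\frac{(j_1^2+j_2^2)^2}{4j_1^2j_2^2}.
\end{equation}
The eigenfunctions of $-L$ on $[0,1]$ that are smooth and even at $0$ and vanish at $1$ are multiples of $r^{1-m/2}J_{m/2-1}(j_ir)$. Their eigenvalues are $j_i^2$, where $j_i$ is the $i$th positive zero. Let $\varphi_1,\varphi_2$ be the first two, normalized by $\varphi_i'(1)=-1$. Then $\int\varphi_i^2d\mu=1/(2j_i^2)$.

The function $r^k(\varphi_2'\varphi_1-\varphi_1'\varphi_2)$ vanishes at both endpoints and has derivative $(j_1^2-j_2^2)r^k\varphi_1\varphi_2$. This derivative is first positive and then negative. Hence $\varphi_2/\varphi_1$ increases to $1$, and $w=\varphi_1-\varphi_2$ is positive on $[0,1)$. Moreover $w=w'=w''=0$ at $r=1$, so the extension of $w$ by zero is $C^2$. By orthogonality,
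\[
\cZ=\tfrac12(j_1^{-2}+j_2^{-2}),\qquad\cI=1,\qquad\cQ=\tfrac12(j_1^2+j_2^2).
\]
Mollifying $w$ and adding a small multiple of an element of $\cW$ proves the inequality $\le$ in \eqref{eq:L2}.

For the converse, use the function $w_*$ of Section \ref{sec:ineq}. The left side of \eqref{eq:lin} is now a quadratic form, and it tends to zero along $w_q$. Let $\psi$ be smooth, even, and compactly supported. Apply \eqref{eq:lin} to $w_q+t\psi$, and let first $q\to\infty$ and then $t\to0$. We find that
\begin{equation}\label{eq:var}
\int_0^{r_*}\Big(Lw_*\,L\psi-2\tau w_*'\psi'+\frac\sigma4w_*\psi\Big)d\mu
\end{equation}
vanishes if $\psi$ is supported in $(-r_*,r_*)$, and is nonnegative if $\psi\ge0$. Thus
\[
(L+\lambda_1)(L+\lambda_2)w_*=0\ \text{ on }(0,r_*),\qquad\lambda_1+\lambda_2=2\tau,\quad\lambda_1\lambda_2=\sigma/4 .
\]
By \eqref{eq:Lambda}, $\Lambda=(\lambda_1+\lambda_2)^2/(4\lambda_1\lambda_2)$. Since $\Lambda\ge1$ by the Cauchy--Schwarz inequality, the roots are real, and we may take $0<\lambda_1\le\lambda_2$.

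As a solution of a linear equation, $w_*$ continues smoothly past $r_*$. The upper bound on $a$ gives $r_*-r\ge C^{-1}/p$ for large $p$. So \eqref{eq:decay} implies $w_*(r_*)=w_*'(r_*)=0$. After integration by parts, \eqref{eq:var} equals $r_*^k[\psi'Lw_*-\psi(Lw_*)'](r_*)$. We can choose $\psi\ge0$ with $\psi(r_*)=1$ and with $\psi'(r_*)$ arbitrary. Hence $w_*''(r_*)=0$, and then $w_*'''(r_*)\ne0$ because $w_*\not\equiv0$.

It follows that $w_1=(L+\lambda_2)w_*$ and $w_2=(L+\lambda_1)w_*$ are nonzero Dirichlet eigenfunctions on $[0,r_*]$, with eigenvalues $\lambda_1$ and $\lambda_2$. If $\lambda_1=\lambda_2$, then $\int w_1^2d\mu=\int w_*(L+\lambda_1)w_1d\mu=0$, which is false. Therefore $w_*=(w_1-w_2)/(\lambda_2-\lambda_1)$. Being positive, $w_*$ is not orthogonal to the first eigenfunction. This forces $\lambda_1=j_1^2/r_*^2$ and $\lambda_2\ge j_2^2/r_*^2$, which proves the inequality $\ge$ in \eqref{eq:L2}.
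\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor:interp}]
Nonnegative functions in $C_0^\infty(\R^n)$ are dense among the nonnegative functions in $H^2(\R^n)$. After adding a small multiple of $\exp(-\sqrt{1+|x|^2})$, Theorem \ref{thm:ineq} applies with $\alpha=2$, and \eqref{eq:L2} gives the constant. Optimality follows from the definition of $\Lambda$.
\end{IEEEproof}

\subsection{Proofs in dimension one and for intermediate orders}

\begin{IEEEproof}[Proof of Theorem \ref{thm:values}, parts 2 and 3]
We begin with part 3. Since $\alpha\delta=2-\alpha$, the quantity $\alpha\cQ$ is affine in $\alpha$ for fixed $w$. Thus $\beta_*(\cdot,m)$ is an infimum of affine functions, and so it is concave. For $U=r^2/2$ one computes $\cQ\cZ/\cI^2=\eps+4/(\alpha m)$. Making $U'$ constant far from the origin gives $\beta_*\le2$.

At $\alpha=1$, identities \eqref{eq:m1}--\eqref{eq:m3} hold with $a=c=1$, $f=g=0$, $F=-2$, $\tau=1$, and $\sigma=m$. Then \eqref{eq:quad} gives $\Lambda(1,m)\ge4/m$, which is Costa's bound. Hence $\beta_*(1,m)=2$, and concavity gives the lower bound in part 3.

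For part 2, let $m=1$ and $\alpha>1$. Put $v=(1+\sqrt{1+3\delta})/3\in[\frac23,1)$, so that $3v^2-2v=\delta$. For $w\in\cW$, integration by parts gives $3\int w''w'^2/w=\int w'^4/w^2$. Hence
\[
\cQ=\int\Big(w''-v\frac{w'^2}w\Big)^2dr,\qquad\int w\Big(w''-v\frac{w'^2}w\Big)dr=-(1+v)\cI .
\]
The Cauchy--Schwarz inequality yields $\Lambda\ge(1+v)^2$. Equality holds for $w=(\cos r)^{1/(1-v)}$ on $[0,\pi/2)$, since $w''-vw'^2/w$ is then a multiple of $w$. This function satisfies $U''\le C(1+U'^2)$ and $w^2\le C(1+U')^{-6}$, so it can be approximated from $\cW$ as in Section \ref{sec:ineq}. Substituting $\Lambda=(1+v)^2$ in \eqref{eq:def} gives the stated formula. The case $\alpha=1$ is covered by part 3.
\end{IEEEproof}

\appendix[Heat-kernel estimates used in the dissipation theorem]

Assume $Ric_{m,n}(L)\ge0$, and let $H_t(x,x')$ be the heat kernel. Then $(M,d,\mu)$ is an $RCD^*(0,m)$ space \cite{EKS}. In particular, $\mu$ is doubling and the heat semigroup preserves mass. Write $d=d(x,x')$ and $\mathsf V_t=\mu(B(x',\sqrt t))$. For each $\epsilon\in(0,1]$ there is a constant $C$ such that, for all $t>0$ and $x,x'\in M$,
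\begin{gather*}
H_t\ge C^{-1}\mathsf V_t^{-1}\exp\Big(-\frac{d^2}{(4-\epsilon)t}\Big),\\
H_t+\sqrt t\,|\nabla_xH_t|+t|\partial_tH_t|+t^2|\partial_t^2H_t|\le C\mathsf V_t^{-1}\exp\Big(-\frac{d^2}{(4+\epsilon)t}\Big).
\end{gather*}
The bounds on $H_t$ and its gradient go back to Li and Yau \cite{LY}; in this generality they are \cite[Theorem 1.1 and Corollary 1.1]{JLZ}. The bounds on the time derivatives follow from the upper bound on $H_t$ by \cite[Theorem 4]{davies}. By doubling, it does not matter whether the ball is centered at $x$ or at $x'$.

\begin{lem}\label{lem:kernel}
If $Ric_{m,n}(L)\ge0$, then
\[
\frac{t^2|\nabla_xH_t|^4+t^4|\partial_tH_t|^4+t^8|\partial_t^2H_t|^4}{H_t^3}\le CH_{2t}.
\]
\end{lem}

\begin{IEEEproof}
Choose $\epsilon$ so small that $\frac4{4+\epsilon}-\frac3{4-\epsilon}\ge\frac16$. The left side is then at most $C\mathsf V_t^{-1}\exp(-d^2/(6t))$. By doubling and the lower bound with $\epsilon=1$ at time $2t$, this is at most $CH_{2t}$.
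\end{IEEEproof}

\end{document}
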